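# Out-of-sample accuracy of scenario decomposition for 0-1 stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much Ahmed's scenario decomposition algorithm can overfit a sample of $N$ independent scenarios. We assume zero multipliers, fixed tie-breaking within each scenario, and that the cost of each solution varies over an interval of length one. In the classical error bound for sample average approximation, the size of the feasible set can then be replaced by $2Nt$, where $t$ is the number of iterations, at an additive cost of $1/N$. While at most $M\ge2$ solutions have been explored, their costs are underestimated by $O(\sqrt{\ln M/N})$ at any fixed confidence level, whatever the dimension. For $M=\lfloor N^\alpha\rfloor$ with $\alpha\ne1$ we find the exact asymptotic worst case. It equals that of $M$ solutions fixed in advance if $\alpha<1$, and jumps to that of $M\sqrt N$ such solutions if $\alpha>1$. A single subgradient update of the multipliers can destroy these guarantees.

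## 1 Introduction

Let $X\subseteq\{0,1\}^n$ and let $\boldsymbol\xi$ be a random vector with distribution $P$. The stochastic program

$$\min\{F(x):=\mathbb E[f(x,\boldsymbol\xi)]:\ x\in X\}\tag{1}$$

is commonly replaced by its sample average approximation

$$\min\Big\{F_N(x):=\frac1N\sum_{i=1}^N f(x,\xi^i):\ x\in X\Big\},\tag{2}$$

where $\xi^1,\dots,\xi^N$ are drawn independently from $P$. We call $D(x):=F(x)-F_N(x)$ the *optimism* of $x$. Unless stated otherwise we assume:

**(A)** For each $x\in X$, the values of $f(x,\cdot)$ lie in an interval of length one.

The interval may depend on $x$, so deterministic first stage costs are unrestricted. The argument of Kleywegt, Shapiro and Homem-de-Mello [12] then gives

$$\Pr[\exists\, x\in X:\ D(x)\ge\epsilon]\le|X|\,e^{-2N\epsilon^2}.\tag{3}$$

This leads to sample sizes that can grow linearly with $n$. The factor $|X|$ also appears in feasibility bounds [4, 14]. Recent bounds for integer variables [5] are likewise governed by the dimension and geometry of the feasible set.

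Ahmed [1] solves (2) by optimizing each scenario separately, evaluating the solutions so obtained, cutting them off from every subproblem, and repeating. His implementation keeps the Lagrange multipliers at zero, and he reports that an optimal solution was found in the first iteration on every test instance. Asynchronous and risk-averse versions appear in [15, 6], and a related branch-and-price method is analyzed on random instances in [7]. These works concern the effort needed to solve the scenario problem. We ask what that effort says about the true problem (1):

> Can $|X|$ in (3) be replaced by the number of solutions that the algorithm has explored?

The difficulty is that the same sample both selects and evaluates these solutions, and that the scenarios influence one another through the cuts.

Bounding overfitting by the work an algorithm performs is the idea behind Freund's self bounding algorithms [9]. Three existing techniques give partial answers after $t$ iterations or $M$ explored solutions.

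- Every explored solution is among the best $Nt$, and among the best $M$, for some scenario. The sample compression argument of Littlestone and Warmuth [13] therefore allows the factors $N^2t$ and $NM$ in place of $|X|$. This already gives errors of order $\sqrt{\ln(Nt)/N}$.
- Double sample arguments for data-dependent classes [3, 8], combined with Lemma 1(a) below, give a factor $O(Nt)$ but lose a constant in the exponent.
- The scenarios that contribute new solutions form a stable compression set in the sense of [2]. The method of Hanneke and Kontorovich [10] then gives errors of order $\sqrt{M/N}$.

In this paper we obtain sharp answers under (A), for zero multipliers and fixed tie-breaking. The right factor in terms of iterations is of order $Nt$, with no loss in the exponent. In terms of solutions the error is $O(\sqrt{\ln M/N})$, which improves on both $\sqrt{\ln(NM)/N}$ and $\sqrt{M/N}$. At the level of the leading constant, the answer to our question changes when the solutions outnumber the scenarios. For $M=\lfloor N^\alpha\rfloor$ it is yes if $\alpha<1$. If $\alpha>1$ it is no, and the right replacement for $|X|$ is $M\sqrt N$, up to a factor $N^{o(1)}$.

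Section 2 describes the explored solutions, Section 3 treats the number of iterations, and Section 4 treats the number of solutions. Section 5 shows what a dual update can do.

## 2 The explored solutions

Each scenario $\xi$ has a *list*, which is an ordering of $X$ by nondecreasing $f(\cdot,\xi)$. Fixed tie-breaking means that the list is a measurable function of $\xi$ alone, where $\xi$ may include a random seed. Our bounds on optimism hold for any such assignment of lists. They therefore also cover lists that come from relaxed subproblems, as proposed in [1].

For a finite collection $A$ of scenarios let $S_0(A)=\emptyset$ and

$$S_t(A)=S_{t-1}(A)\cup\{\text{the first entry outside }S_{t-1}(A)\text{ on the list of }\xi:\ \xi\in A\}.$$

The sequence is constant once $X$ is exhausted. When $A$ is the sample we write $S_t$. Until it stops, the algorithm of [1] with zero multipliers has explored exactly $S_t$ after $t$ iterations. Its bounds are

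$$UB=\min_{x\in S_t}F_N(x),\qquad LB=\frac1N\sum_{i=1}^N\min_{x\in X\setminus S_{t-1}}f(x,\xi^i),$$

and it stops when $LB\ge UB$. The *incumbent* is a solution attaining $UB$.

Note that $|S_t(A)|\le t|A|$, and that $S_t(A)$ contains the first $t$ entries of each list. A *finder* of $x\in S_t(A)\setminus S_{t-1}(A)$ is a scenario that returns $x$ in iteration $t$. We write $E_M$ for the largest of the sets $S_t$ that has at most $M$ elements.

The following lemma says that deleting scenarios can only delay the algorithm, and it bounds the delay.

**Lemma 1** *Let $B\subseteq A$ be collections of scenarios.*

*(a) $S_t(B)\subseteq S_t(A)$ for all $t$.*

*(b) Choose a finder in $A$ for each element of $S_t(A)$, and let $O$ be the set of elements whose chosen finder is not in $B$. Then $S_t(A)\setminus O\subseteq S_{t+|O|}(B)$.*

Proof: (a) We use induction on $t$. Suppose $\xi\in B$ returns $x$ in iteration $t$ of the run on $B$. All entries before $x$ on its list lie in $S_{t-1}(B)\subseteq S_{t-1}(A)$. So either $x\in S_{t-1}(A)$, or $\xi$ also returns $x$ in iteration $t$ of the run on $A$.

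(b) Let $s(u)$ be the largest $s\le t$ with $S_s(A)\subseteq S_u(B)\cup O$. It is nondecreasing in $u$. Suppose that $s=s(u)<t$ and that iteration $u+1$ of the run on $B$ returns no element of $O$. Take any $x\in S_{s+1}(A)$ outside $S_u(B)\cup O$. Its chosen finder is in $B$, and the entries before $x$ on that list lie in $S_s(A)\subseteq S_u(B)\cup O$. In iteration $u+1$ this finder returns either $x$ or an element of $O$, hence $x$. Thus $s(u+1)>s(u)$. At most $|O|$ iterations return an element of $O$, so $s(t+|O|)=t$. □

We will combine Lemma 1 with the usual change of measure. For each $x$ let $w_x\ge0$ satisfy $\mathbb E[w_x(\boldsymbol\xi)]=1$. Let $P_x$ have density $w_x$ with respect to $P$, and let $\Pr_x$ refer to an iid sample of size $N$ from $P_x$. For any sample-dependent set $C\subseteq X$ and any $\Lambda>0$, Markov's inequality gives

$$\Pr\Big[\exists\,x\in C:\ \prod_{i=1}^Nw_x(\xi^i)\ge\Lambda\Big]\le\frac1\Lambda\sum_{x\in X}{\Pr}_x[x\in C].\tag{4}$$

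Under (A), put $h(x,\xi)=F(x)-f(x,\xi)$. Given $\epsilon>0$, take $\theta=4\epsilon$ and $w_x=e^{\theta h(x,\cdot)}/\mathbb E[e^{\theta h(x,\boldsymbol\xi)}]$. Hoeffding's lemma [11] bounds the denominator by $e^{\theta^2/8}$. Together with (A), this yields

$$e^{-\theta}\le w_x\le e^{\theta},\qquad\prod_{i=1}^Nw_x(\xi^i)\ge\exp\big(4N\epsilon D(x)-2N\epsilon^2\big).\tag{5}$$

## 3 Accuracy after $t$ iterations

Each term of the sum in (4) refers to a different distribution. We compare them all with one larger sample from $P$.

**Lemma 2** *If $w_x\le\rho$ for all $x\in X$, then $\sum_{x\in X}\Pr_x[x\in S_t]\le2\rho Nt$.*

Proof: Let $A$ consist of a Poisson number, with mean $\rho N$, of independent scenarios from $P$. Fix $x$ and keep each $\xi\in A$ independently with probability $w_x(\xi)/\rho$. The number kept is Poisson with mean $N$, and given this number the kept scenarios are iid from $P_x$. A Poisson variable with integer mean $N$ has median $N$, so at least $N$ scenarios are kept with probability at least $1/2$. Applying Lemma 1(a) to the first $N$ of them gives

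$${\Pr}_x[x\in S_t]\le2\Pr[x\in S_t(A)].$$

The law of $A$ does not depend on $x$. Summing over $x$ gives the bound $2\,\mathbb E|S_t(A)|\le2\rho Nt$. □

**Proposition 1** *Let $t\ge1$ and $\epsilon>0$.*

*(a) Under (A),*

$$\Pr[\exists\,x\in S_t:\ D(x)\ge\epsilon+1/N]\le2Nt\,e^{-2N\epsilon^2}.$$

*(b) Drop (A), let $f(x,\xi)=+\infty$ indicate infeasibility, and let $\epsilon<1$. The probability that some $x\in S_t$ is feasible for all $N$ sampled scenarios and yet has $P[f(x,\boldsymbol\xi)=+\infty]\ge\epsilon$ is at most $2Nt(1-\epsilon)^{N-1}$.*

Proof: (a) By (5), $D(x)\ge\epsilon+1/N$ implies $\prod_iw_x(\xi^i)\ge e^{2N\epsilon^2+\theta}$. Apply (4) and Lemma 2 with $\rho=e^\theta$.

(b) Let $\rho=1/(1-\epsilon)$. If $x$ is infeasible with probability $q\ge\epsilon$, set $w_x=\rho$ on the scenarios where $x$ is feasible and $w_x=\rho(q-\epsilon)/q$ on the others. For the remaining $x$ set $w_x=1$. These weights have mean one and are at most $\rho$. Apply (4) with $\Lambda=\rho^N$, and then Lemma 2. □

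**Corollary 1** *Let $x^*$ solve (1). In place of (A), suppose that for each $x$ the values of $f(x,\cdot)-f(x^*,\cdot)$ lie in an interval of length $R>0$. Fix $t\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, whenever the incumbent $\widehat x$ was found in the first $t$ iterations,*

$$F(\widehat x)-F(x^*)\le(UB-LB)^++R\left(\sqrt{\frac{\ln(2Nt/\delta)}{2N}}+\frac1N\right).$$

Proof: Apply Proposition 1(a) to $(f(x,\xi)-f(x^*,\xi))/R$, keeping the same lists. The solution $x^*$ has either been evaluated or not been cut off, so $F_N(x^*)\ge\min\{UB,LB\}$. Hence $F_N(\widehat x)-F_N(x^*)\le(UB-LB)^+$. □

Next we show that the deviation in Proposition 1(a) cannot be reduced by any constant factor. From here on, *whp* means with probability tending to one as $N\to\infty$. Any finite set can be encoded in $\{0,1\}^n$, so we describe instances by their costs and lists.

We use a standard consequence of Stirling's formula. If $K\to\infty$ and $\ln K=o(m)$, then the maximum of $K$ independent centered $\mathrm{Bin}(m,1/2)$ variables is, in probability,

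$$(1+o(1))\sqrt{(m\ln K)/2}.\tag{6}$$

**Proposition 2** *Let $\eta\in(0,1)$, and let $t=t(N)\ge1$ satisfy $\ln t=o(N)$. There are instances satisfying (A) on which, whp, the algorithm stops within $t+1$ iterations and returns an $x\in S_t$ with $D(x)\ge(1-\eta)\sqrt{\ln(Nt)/(2N)}$.*

Proof: Take $K=\lfloor Nt/(2\ln(Nt))\rfloor$ solutions whose costs are independent fair bits, and break ties uniformly at random in each scenario. For large $N$ we have $t\le K$. By symmetry a given solution is among the first $t$ entries of a list with probability $t/K$. Hence $\Pr[S_t\ne X]\le Ke^{-Nt/K}\to0$. If $S_t=X$, the algorithm stops by iteration $t+1$ with a minimizer of $F_N$. This solution maximizes $D$, because $F\equiv1/2$. Since $\ln K\sim\ln(Nt)$, the claim follows from (6). □

We end this section with two remarks. First, Corollary 1 depends on the iteration in which the incumbent was found, however long its optimality takes to prove. Second, Proposition 1 also bounds the running time from below. If $\min F_N\le\min F-\epsilon-1/N$, then every optimal solution of (2) has optimism at least $\epsilon+1/N$. The probability that this occurs and such a solution is found within $t$ iterations is at most $2Nte^{-2N\epsilon^2}$.

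## 4 Accuracy after $M$ solutions

Many scenarios may return the same solution, so $|S_t|$ can be far smaller than $Nt$. For example, one run in [1] explores 226 solutions with $N=2000$. Lemma 2 does not extend to $E_M$, since adding scenarios can use up the budget $M$ sooner and so remove solutions from $E_M$. Our main result is the following.

**Proposition 3** *Fix $\eta\in(0,1)$ and $\alpha>0$ with $\alpha\ne1$. Let $M=\lfloor N^\alpha\rfloor$ and*

$$\epsilon_N=\sqrt{\frac{\ln M}{2N}}\ \text{ if }\alpha<1,\qquad\epsilon_N=\sqrt{\frac{\ln(M\sqrt N)}{2N}}\ \text{ if }\alpha>1.$$

*(a) Uniformly over instances satisfying (A), whp every $x\in E_M$ has $D(x)\le(1+\eta)\epsilon_N$.*

*(b) There are instances satisfying (A) on which, whp, $E_M$ contains an optimal solution $x$ of (2) with $D(x)\ge(1-\eta)\epsilon_N$.*

### 4.1 Upper bounds

We need one finite sample bound for each regime. The first rests on the fact that a run with few solutions reveals little about the sample.

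**Lemma 3** *Assume (A). Let $M\ge1$, $\delta\in(0,1)$ and $L=\ln(NM/\delta)$. With probability at least $1-2\delta$, every $x\in E_M$ satisfies*

$$D(x)\le\sqrt{\frac{\ln(M/\delta)}{2N}}+\frac{6\sqrt{ML}+6L+1}{N}.$$

Proof: Within each iteration, solve the subproblems in the order $1,\dots,N$. Call a solve *novel* if no earlier solve returned the same solution. After each solve an observer is told whether it was novel and, if so, is shown the scenario. The observer therefore always knows the set of solutions returned so far. Stop at the $(M+1)$-st novel solve or when $X$ is exhausted. At that point the observer knows $E_M$.

Let $\mathcal G_s$ be the observer's information after $s$ solves, and let $\mathcal G$ be the final information. Each message is a function of one scenario and the earlier messages. By induction, the scenarios are independent given $\mathcal G_s$: each is either known or has law $P$ conditioned on a known set.

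Put $Y^j_s(x)=\mathbb E[h(x,\xi^j)\mid\mathcal G_s]$, with final value $Y^j(x)$. Apply Hoeffding's inequality conditionally on $\mathcal G$ to each of the at most $M$ elements of $E_M$. With probability at least $1-\delta$,

$$D(x)\le\frac1N\sum_{j=1}^NY^j(x)+\sqrt{\frac{\ln(M/\delta)}{2N}}\qquad\forall\,x\in E_M.\tag{7}$$

It remains to bound the sum. Every $x\in E_M$ is among the first $M$ entries on the list of a finder. Fix $i\le N$ and $r\le\min\{M,|X|\}$, condition on $\xi^i$, and let $x$ be the $r$-th entry on its list. By conditional independence, this does not change the laws of the other scenarios given $\mathcal G_s$. Let $Y_s=\sum_{j\ne i}Y_s^j(x)$, so that $Y_0=0$, and let $\nu_s\le M+1$ count the novel solves. We claim that $\exp(\theta Y_s-4\theta^2\nu_s)$ is a supermartingale for $0<\theta\le1/6$.

The sum $Y_s$ changes only when a scenario $j\ne i$ that has not yet been shown is solved. Condition on the information before such a solve. Then $Z=h(x,\xi^j)-Y^j_s(x)$ has mean zero and $|Z|\le1$. Let $U$ be the event that the solve is novel, let $q$ be its probability, and let $b=\mathbb E[Z1_U]$.

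On $U$ the increment of $Y_s$ is $Z$. Off $U$ it is a constant $z$ with $|z|\le1$ and $(1-q)z=-b$, so that $(1-q)z^2\le|b|\le q$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\begin{aligned}(1-q)e^{\theta z}+\mathbb E[e^{\theta Z-4\theta^2}1_U]&\le(1-q-\theta b+q\theta^2)+\big(q+\theta b-4q\theta^2+q(\theta+4\theta^2)^2\big)\\&=1+q\theta^2\big((1+4\theta)^2-3\big)\le1.\end{aligned}$$

This proves the claim.

By Markov's inequality, the final value of $Y_s$ exceeds $8\theta M+L/\theta$ with probability at most $e^{-L}=\delta/(NM)$. For $\theta=\min\{1/6,\sqrt{L/(8M)}\}$ this threshold is at most $6\sqrt{ML}+6L$. Take a union bound over the pairs $(i,r)$, add $Y^i(x)\le1$, and substitute in (7). □

The second bound uses the delay estimate in Lemma 1.

**Lemma 4** *Under (A), for all $M\ge1$ and $\epsilon>0$,*

$$\Pr[\exists\,x\in E_M:\ D(x)\ge\epsilon]\le2e^{8\epsilon}M(1+16N\epsilon)\,e^{-2N\epsilon^2}.$$

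Proof: Use the weights in (5), with $\theta=4\epsilon$, and let $k=\lfloor4\theta M\rfloor$. For a collection $B$ of at most $N$ scenarios, let $C(B)$ be the union of the sets $S_{s+k}(B)$ over all $s$ with $|S_s(B)|\le M$. These sets are nested, so $|C(B)|\le M+Nk$.

Fix $x$ and draw the sample from $P_x$. Form $B$ by keeping each $\xi^i$ independently with probability $e^{-\theta}/w_x(\xi^i)\in[e^{-2\theta},1]$. Each index is then kept with overall probability $e^{-\theta}$, and a kept scenario has law $P$. So the law of $B$ does not depend on $x$.

Condition on a sample for which $x\in E_M=S_t$, and choose finders as in Lemma 1(b). The finder of $x$ is kept with probability at least $e^{-2\theta}$. Given that it is kept, $\mathbb E|O|\le(1-e^{-2\theta})M\le2\theta M$, so $|O|\le k$ with probability at least $1/2$. When both events occur, Lemma 1 gives $|S_t(B)|\le M$ and $x\in S_{t+k}(B)$, and hence $x\in C(B)$. Therefore

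$$\sum_x{\Pr}_x[x\in E_M]\le2e^{2\theta}\,\mathbb E|C(B)|\le2e^{2\theta}M(1+4\theta N).$$

Now apply (4) with $\Lambda=e^{2N\epsilon^2}$. □

Proof of Proposition 3(a): For $\alpha<1$ use Lemma 3 with $\delta=1/\ln N$. Its first term is $(1+o(1))\epsilon_N$ and its second is $o(\epsilon_N)$. For $\alpha>1$ use Lemma 4 with $\epsilon=(1+\eta)\epsilon_N$. The resulting bound is $O\big(\sqrt{\ln N}\,(M\sqrt N)^{1-(1+\eta)^2}\big)$, which tends to zero. □

The number of solutions need not be fixed in advance.

**Corollary 2** *There is an absolute constant $c$ such that, under (A) and for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$D(x)\le c\sqrt{\frac{\ln(2|S_t|/\delta)}{N}}\qquad\forall\,t\ge1,\ x\in S_t.$$

Proof: First fix $M$ and put $\ell=\ln(2M/\delta)$. We show that $D=O(\sqrt{\ell/N})$ on $E_M$ with probability at least $1-2\delta$. Since $D\le1$, we may assume $\ell\le N$.

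If $M\le N$, use Lemma 3, noting that $ML/N\le\ln(M^2/\delta)+1=O(\ell)$ and $L/N\le(\ln N+\ell)/N=O(\sqrt{\ell/N})$. If $M>N$, use $E_M\subseteq S_M$ and Proposition 1(a) with $2NM\le2M^2$.

Finally replace $\delta$ by $\delta/(2M(M+1))$, take a union bound over $M$, and note that $S_t=E_{|S_t|}$. □

### 4.2 Matching instances

For $\alpha>1$ we construct an instance in which the cuts carry out a vote. Before a scenario can reach any solution of interest, it must exhaust several long queues of useless ones. The other scenarios shorten each queue according to their own costs. The queues that run out first lead to the solutions that the sample favors, and the remaining solutions are not reached in time to be counted.

Proof of Proposition 3(b): If $\alpha<1$, take $M$ solutions whose costs are independent fair bits. Then $E_M=X$, and (6) applies.

Now let $\alpha>1$. Fix an integer $d$ so large that $\beta:=\alpha-1/d$ satisfies

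$$\beta>1,\qquad\beta+\frac d{2d+1}>(1-\eta)^2\Big(\alpha+\frac12\Big).\tag{8}$$

Write $[m]=\{1,\dots,m\}$ and put

$$K=\lceil N^{1/(2d+1)}\rceil,\qquad W=\lceil N^{\beta-1/2}\rceil,\qquad Q=\lceil\sqrt N\rceil\,W,\qquad\Gamma=\ln(QK^d).$$

Let $\pi_0=(\ln Q)/\Gamma$ and $\pi_1=\dots=\pi_d=(\ln K)/\Gamma$. These numbers sum to one and have positive limits. Split $[Q]$ into $\lceil\sqrt N\rceil$ blocks of size $W$.

*The instance.* There are two kinds of solutions. The *plans* are the vectors $x=(x_0,\dots,x_d)\in[Q]\times[K]^d$. The *tokens* form disjoint queues $T_{kj}$, for $0\le k\le d$ and $j\in[K]$. Each queue has $Q$ tokens in a fixed order.

A scenario consists of the following independent ingredients:

- a type $\kappa\in\{0,\dots,d\}$ with law $(\pi_k)$, and fair bits $b_1,\dots,b_Q$;
- a label $u\in[K]^d$, a block, and an ordering of $[d]$, each uniformly distributed;
- a random set of marked tokens, containing each token independently with probability $1/N$.

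The cost of a plan $x$ is $b_{x_\kappa}$. The list of the scenario begins with four parts, with repeated entries omitted:

1. its *votes*, which are the marked tokens in the queues $T_{\kappa j}$ with $b_j=0$ (there are no votes if $\kappa=0$);
2. the queues $T_{k,u_k}$ for $k\in[d]$, taken in its ordering of $[d]$, each in the queue's fixed order;
3. the plans of cost zero that have $(x_1,\dots,x_d)=u$ and $x_0$ in its block;
4. the queue $T_{0,u_1}$, in its fixed order.

Tokens in these parts cost zero, and all other tokens cost one. The list is completed in order of nondecreasing cost. Assumption (A) holds.

*The sample optimum.* Let $n_k$ be the number of sampled scenarios of type $k$, and let $G_{kj}$ be the sum of $1/2-b_j$ over them. Here $j\in[Q]$ if $k=0$, and $j\in[K]$ otherwise. Every plan has $F(x)=1/2$ and $ND(x)=\sum_{k=0}^dG_{k,x_k}$.

Given the types, the $G_{kj}$ are independent centered binomials. Also $n_k=\pi_kN+O(\sqrt N)$ in probability. By (6), whp,

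$$\max_jG_{kj}=(1+o(1))\,\pi_k\sqrt{N\Gamma/2},\qquad k=0,\dots,d,\tag{9}$$

and the same holds for $\max_j|G_{kj}|$.

Let $\widehat x$ be a plan attaining the maxima in (9). Then $D(\widehat x)=(1+o(1))\sqrt{\Gamma/(2N)}$, which by (8) exceeds $(1-\eta)\epsilon_N$ for large $N$. A token costs zero with probability at most $1/N+1/K$, and there are polynomially many tokens. So whp every token has sample cost above $1/2$, and $\widehat x$ is optimal for (2). It remains to show that $\widehat x\in E_M$ whp.

*The queue lengths.* For $k\ge1$ let $r_{kj}$ be the number of tokens in $T_{kj}$ that receive no vote. Given the types and bits,

$$r_{kj}\sim\mathrm{Bin}\big(Q,\ (1-1/N)^{n_k/2+G_{kj}}\big).$$

Put $g=\pi_1\sqrt{N\Gamma/2}$, $p=(1-1/N)^{\pi_1N/2}$ and $\Delta=pQg/N$. Then $g$ has order $\sqrt{N\ln N}$, $p$ is bounded away from zero, and $\Delta$ has order $Q\sqrt{\ln N/N}$.

By Hoeffding's inequality, whp every $r_{kj}$ is within $\sqrt{Q\ln N}$ of its conditional mean. This error is $o(\Delta)$ because $\beta>1$. Expanding the mean, with $|G_{kj}|=O(g)$ and $n_k-\pi_1N=o(g)$, we get whp

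$$r_{kj}=pQ-\Delta\big(G_{kj}/g+o(1)\big)\qquad\text{uniformly in }k\in[d],\ j\in[K].\tag{10}$$

The following statements also hold whp.

(i) No scenario has more than $V:=\lceil2KQ/N\rceil$ votes. This follows from Chernoff's bound, since $KQ/N$ grows as a power of $N$.

(ii) Each queue with $k\ge1$ comes first in part 2 of some list, and each plan occurs in part 3 of some list. For one scenario these events have probabilities $1/(dK)$ and $1/(2\lceil\sqrt N\rceil K^d)$. Both exceed $1/N$ by a power of $N$, so a union bound applies.

(iii) For each $k\ge1$, at most $K^{1/d}$ indices $j$ have $G_{kj}\ge(1-\frac1{4d})g$. Indeed $2g^2/n_k=(1+o(1))\ln K$. By Hoeffding's inequality the expected number of such indices, given the types, is at most $K^{1/(2d)+o(1)}$. Markov's inequality gives the claim.

*The run.* All scenarios that are working through the same queue in part 2 or part 4 return the same token, namely its first unexplored one. In particular, as long as no scenario has passed part 4, each $T_{0j}$ loses at most one token per iteration. So the first $Q$ iterations return only entries from parts 1–4.

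Let $k\ge1$. During these iterations $T_{kj}$ loses at most one unvoted token per iteration, so it is not exhausted before iteration $r_{kj}$. By (i), all votes are explored by iteration $V$. By (ii), some scenario then works on $T_{kj}$ until it is exhausted, which happens by iteration $V+r_{kj}$.

Set

$$\tau=\max_{k\in[d]}r_{k,\widehat x_k}+V+W.$$

Both $V$ and $W$ are $o(\Delta)$, so (9) and (10) give $\tau=pQ-(1+o(1))\Delta<Q$. By (ii), some scenario has $\widehat x$ in part 3 of its list. Its first two parts are exhausted by iteration $\tau-W$, and its third has at most $W$ entries. Hence $\widehat x\in S_\tau$.

Conversely, let $x$ be any plan in $S_\tau$. It was returned from part 3 of a list, so $r_{k,x_k}\le\tau$ for every $k\in[d]$. By (10), $G_{k,x_k}\ge(1-o(1))g$ for these $k$. By (iii) there are at most $K$ possibilities for $(x_1,\dots,x_d)$, so $S_\tau$ contains at most $KQ$ plans. Adding all the tokens,

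$$|S_\tau|\le(d+2)KQ=O\big(N^{\alpha-1/d+1/(2d+1)}\big),$$

which is at most $M$ for large $N$. Thus $\widehat x\in S_\tau\subseteq E_M$. □

Proposition 3 has two limits. It leaves the leading constant at $\alpha=1$ undetermined. Also, part (b) counts the solutions explored until the sample optimum is found. We do not know whether the factor $\sqrt N$ is needed if the algorithm must also have stopped within $M$ solutions.

## 5 The effect of a dual update

The general scheme in [1] allows the multipliers to be updated before candidates are collected. Write nonanticipativity as $x^i=\bar x$, where $\bar x$ is the average of the copies. Scenario $i$ then minimizes $f(x,\xi^i)+\lambda_i^\top x$ with $\sum_i\lambda_i=0$, and $LB$ is the average of the optimal values. A subgradient step of size $a$ from $\lambda=0$ sets $\lambda_i=a(x^i-\bar x)$.

**Proposition 4** *Let $n>N$ and $N/(2n)<a\le1/2$. There is an instance with $X=\{0,1\}^n$ and linear costs satisfying (A) for which the following holds for every sample. After one subgradient step of size $a$, the algorithm explores a single solution $y$ and stops in its first iteration. Moreover*

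$$D(y)\ge1-N/n,\qquad F(y)-\min F\ge(1-N/n)/2.$$

Proof: Let $\boldsymbol\xi$ be uniform on $[n]$ and let $f(x,\xi)=\frac1{2n}\sum_jx_j-x_\xi$. Then $F(x)=-\frac1{2n}\sum_jx_j$ and $\min F=-1/2$. At $\lambda=0$ scenario $i$ returns the unit vector with index $\xi^i$. So $\bar x_j\ge1/N$ if $j$ was sampled, and $\bar x_j=0$ otherwise.

After the step, the coefficient of $x_j$ in subproblem $i$ is

$$\frac1{2n}-a\bar x_j-(1-a)1_{\{j=\xi^i\}}.$$

It is negative if $j$ was sampled and positive otherwise. Every scenario therefore returns the indicator vector $y$ of the sampled indices. Since $\sum_i\lambda_i=0$, we get $LB=F_N(y)=UB$.

Finally $m=\sum_jy_j\le N$, $F(y)=-m/(2n)$ and $F_N(y)=m/(2n)-1$. Both inequalities follow. □

For $n\ge2N$ the unique sample optimum $y$ of this instance has optimism at least $1/2$. By Proposition 1, the algorithm with zero multipliers whp needs $e^{\Omega(N)}$ iterations to reach it, whereas one dual update reaches it at once. Multipliers can still be used safely if they serve only to strengthen $LB$ while the candidates come from the unmodified subproblems. The sets $S_t$ are then unchanged, and the upper bounds of Sections 3 and 4 continue to hold.
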